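# A Short Proof of Asymptotic Near-Pareto-Optimality for poSST

Claude

*Autonomous unpublished manuscript*

**Abstract.** The poSST planner of Razzaq, Theurkauf, Ahmed and Lahijanian approximates the Pareto front of a kinodynamic planning problem with one sparse tree. We give a short, self-contained proof of their main theorem, asymptotic near-Pareto-optimality, with their error bound. Almost surely, after finitely many iterations, the bound holds for all $\delta$-robust plans at once. We take the hypotheses in the form that the original argument uses: costs are additive, non-degenerate and Lipschitz under $\delta$-similarity, and each segment of a robust plan can be corrected by an input that the planner can sample. We also make explicit a thickness condition on the goal. The proof rests on one estimate about a single iteration, and it does not matter which of several representatives with nearly equal costs is kept. Examples show that the conditions on inputs and on the goal cannot simply be dropped. The companion claim, that a $\delta$-similar copy of every robust Pareto-optimal plan is returned, is shown to be false.

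## I. Introduction

A robot with competing objectives, such as speed and safety, usually has no single best trajectory. Its planner should instead return a set of trajectories that represents the available trade-offs. For systems with dynamics, Razzaq et al. [1] propose poSST, which extends Stable Sparse RRT (SST) [2] by keeping several non-dominated nodes in each small region of the state space. Their main theorem [1, Thm. 3] says that every robust Pareto-optimal plan is eventually matched in all objectives, up to an explicit error.

Analyses of such planners follow [2]: they place balls along a reference plan and advance from one ball to the next. The proof in [1] imports a propagation theorem from [2]. It then passes through two selection lemmas, a pruning lemma, a completeness theorem and a cost recursion. For one objective, Moncton and Frew [3] show that pruning can block trajectories similar to the reference. They repair the induction by following the costs of nodes, with a four-case analysis and the selection and propagation results of [2]. Vielmetti et al. [4] analyze a different, stochastic, two-objective planner.

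All of these arguments use *persistence*: once a good node is found, a comparably good one is present at every later iteration. For poSST this is delicate, because nodes with nearly equal costs are thinned out and the resulting losses can accumulate. Such deterioration is well known for Pareto archives [6].

Our key observation is that persistence is unnecessary in the one case where it is difficult. Thinning bounds the number of nodes that compete for selection, and the root is never pruned. Good nodes therefore *reappear* in each ball infinitely often, and the solution set needs to record a success only once. Without thinning, persistence is immediate.

Our contributions are threefold:

- We prove the bound of [1, Thm. 3] from one single-iteration estimate, under the cost, goal and robustness conditions of Sections II and III. The only outside results used are Grönwall's inequality, the conditional Borel–Cantelli lemma and Dickson's lemma.
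- We obtain one finite time that serves all robust plans, for every maximal thinning of the representative sets and also without thinning.
- We show by example that conditions on the inputs and the goal are needed, and that the $\delta$-similarity claim [1, Thm. 2] fails for the returned solutions.

Several ingredients are borrowed. The balls and the bookkeeping of radii come from [2], and the perturbation of inputs follows [2], [5]. Following costs instead of paths is implicit in [1] and explicit in [3]. A cost grid is used to reduce to finitely many references in [4]. Combining repeated chances of success with an archive that never worsens is a standard argument for evolutionary algorithms [7].

## II. Problem Formulation

The robot obeys $\dot x=f(x,u)$, with states in a bounded set $\mathbb X\subset\mathbb R^d$ and controls in a bounded set $\mathbb U$. After extending $f$ beyond $\mathbb X$, we may take it to be bounded, with
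$$\|f(x,u)-f(x',u')\|\le K_x\|x-x'\|+K_u\|u-u'\|.$$
A trajectory is *valid* if it stays in the free space $\mathbb X_f\subseteq\mathbb X$. A *plan* is a valid trajectory from the initial state $x_0$ to the goal $\mathbb X_G\subseteq\mathbb X_f\setminus\{x_0\}$. We write $\mathcal B_r(x)$ for a closed ball.

Each valid trajectory $\pi$ has a cost vector $C(\pi)=(c_1(\pi),\dots,c_N(\pi))\ge0$. Vector inequalities are componentwise. As in [1], $\pi$ *dominates* $\pi'$ if $c_i(\pi)<c_i(\pi')$ for every $i$, and an undominated plan is *Pareto-optimal*.

The planner has a selection radius $\delta_{\rm PS}>0$, a witness radius $\delta_s>0$ and a cost resolution $\vec\varepsilon\in\mathbb R^N_{\ge0}$. As in [1, Prop. 1], the clearance $\delta$ satisfies
$$\delta_0:=\delta_{\rm PS}+2\delta_s<\delta. \tag{1}$$

**Definition 1 (Similarity).** Let $\pi,\pi'$ have durations $\tau,\tau'$. Then $\pi'$ is *$\eta$-similar* to $\pi$ if some continuous non-decreasing surjection $\sigma:[0,\tau]\to[0,\tau']$ satisfies $\|\pi'(\sigma(t))-\pi(t)\|\le\eta$ for all $t$.

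Composing the maps $\sigma$ shows that similarity obeys the triangle inequality.

**Assumption 1 (Costs).** Let $T_{\rm prop}$ be the maximum propagation time. There are positive constants $K'$ and $\mathbf K=(K_1,\dots,K_N)$ such that each $c_i$ is:

- *additive* under concatenation;
- *non-degenerate*: the duration of $\pi$ is at most $K'c_i(\pi)$;
- *Lipschitz*: $|c_i(\pi)-c_i(\pi')|\le\eta K_i$ whenever $\eta>\delta_0$, both trajectories are valid with duration at most $T_{\rm prop}$, and $\pi'$ is $\eta$-similar to $\pi$.

The Lipschitz condition is printed in [1] for trajectories with a common start and a common time parameter. It is applied there to arbitrary similar segments [1, Sec. VII-A and App. F], and we state it in that form. See also Remark 1.

**Assumption 2 (Goal).** Every goal state is within $\delta_0$ of the center of a ball that lies in $\mathbb X_G$ and has radius greater than $2\delta_s$.

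Any union of balls of radius greater than $2\delta_s$ qualifies. No such condition is stated in [1], whose proof treats a node near the end of the reference as a solution.

*Approach Overview.* We show that a cheap node near one point of a reference plan has a definite chance of producing, in the next iteration, a cheap node near the following point. The Borel–Cantelli lemma then carries this from the root to the goal.

## III. Preliminaries

### A. Robust Plans

An *input* $a=(U,\tau)$ is a measurable control signal $U:[0,\tau]\to\mathbb U$ with $0<\tau\le T_{\rm prop}$. For two inputs, put
$$D(a,a')=|\tau-\tau'|+\int_0^{\min(\tau,\tau')}\|U(t)-U'(t)\|\,dt.$$
The planner draws inputs from a fixed law $\nu$. Call $a$ *samplable* if $\nu\{a':D(a,a')\le\xi\}>0$ for every $\xi>0$. For the sampler of [1], these are the constant inputs. For a sampler with full support on the piecewise constant signals, all inputs are samplable.

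**Definition 2 ($\delta$-Robust plan).** Let a plan $\pi^*$ be cut at states $x_0=x_0^*,x_1^*,\dots,x_M^*$ into segments $\pi_1^*,\dots,\pi_M^*$ with durations in $(0,T_{\rm prop}]$. With this cut, $\pi^*$ is *$\delta$-robust* if:

1. (Obstacle clearance.) Every point within $\delta$ of $\pi^*$ lies in $\mathbb X_f$.
2. (Dynamic clearance.) For all $j$, $0<r\le\delta$, $z\in\mathcal B_r(x_{j-1}^*)$ and $z'\in\mathcal B_r(x_j^*)$, some samplable input drives $z$ to $z'$ along a trajectory that is $r$-similar to $\pi_j^*$.

Condition 2 is the dynamic clearance of [1], [2], applied to each segment and to the inputs available to the planner. The proof in [1] relies on this reading when it crosses each segment in one propagation. Case Study 2 shows that clearance under unrestricted inputs is insufficient. The cuts in [1] have equal increments of $c_1$; we allow any cut.

### B. Standard Tools

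*Grönwall's inequality.* Let $\pi$ start at $z$ with input $a$, and let $\pi'$ start at $y$ with input $a'$. At common times they differ by at most $(\|y-z\|+K_uD(a,a'))e^{K_xT_{\rm prop}}$. Rescaling time by $\sigma(t)=t\tau'/\tau$ adds at most $|\tau-\tau'|\sup\|f\|$. Hence, with $\Lambda=(1+K_u)e^{K_xT_{\rm prop}}+\sup\|f\|$,
$$\pi'\text{ is }\Lambda\big(\|y-z\|+D(a,a')\big)\text{-similar to }\pi. \tag{2}$$

*Conditional Borel–Cantelli lemma* [8, Thm. 12.15]. Let $(\mathcal F_n)$ be a filtration and $E_n\in\mathcal F_n$. Almost surely, if $\sum_n\mathbb P(E_{n+1}\mid\mathcal F_n)=\infty$, then infinitely many $E_n$ occur.

*Dickson's lemma* [9]. Every $S\subseteq\mathbb N^N$ has a finite subset $S_0$ such that each element of $S$ is componentwise at least some element of $S_0$.

## IV. Pareto-Optimal Motion Planning

The poSST planner grows a tree from $x_0$. The cost $C(v)$ of a node is the cost of its path from the root. The planner keeps a growing set of *witness* states $s$, each with a set $R_s$ of *representatives*. Representatives are the *active* nodes. Initially, $x_0$ is the only witness and represents itself. Each iteration uses fresh randomness and has four steps.

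1. **Select.** Draw $x_{\rm rand}$ uniformly from $\mathbb X$. Among the active nodes in $\mathcal B_{\delta_{\rm PS}}(x_{\rm rand})$, the *candidates* are those that none of the others dominates. Choose a candidate uniformly. If the ball contains no active node, any fallback rule is allowed.
2. **Propagate.** Apply an input drawn from $\nu$ to obtain a node $x_{\rm new}$. If the new edge is invalid, end the iteration.
3. **Prune.** If no witness is within $\delta_s$ of $x_{\rm new}$, create one there with no representatives. Let $s$ be the nearest witness. Remove the dominated members of $R_s\cup\{x_{\rm new}\}$. Then *thin* the rest: the new $R_s$ is a maximal subset with no close pair, where $v,w$ are *close* if $|c_i(v)-c_i(w)|<\varepsilon_i$ for all $i$.
4. **Record.** If $x_{\rm new}$ was kept and lies in $\mathbb X_G$, add its path to the solution set, and remove dominated solutions.

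The text of [1] calls for keeping one node from each group of close nodes, although its Algorithm 5, read literally, discards them all. We allow any choice of the maximal subset. The pseudocode invokes the same subroutine in steps 1 and 4. We follow the analysis in [1], which applies thinning only to representative sets.

Step 3 has two immediate properties.

- **(P1)** The root is always active, since it dominates every other node.
- **(P2)** For each $w\in R_s\cup\{x_{\rm new}\}$, the new $R_s$ contains a node $v$ with $C(v)\le C(w)+\vec\varepsilon$. If some $\varepsilon_i=0$, we can take $C(v)\le C(w)$.

For (P2), some undominated member costs at most $C(w)$. By maximality, it is either kept or close to a kept node. If some $\varepsilon_i=0$, no pair is close, so it is kept.

Property (P2) concerns one update only. For instance, let $\vec\varepsilon=(1,1)$, let the costs $(10,20)$, $(10.8,19.9)$, $(11.6,19.8)$ arrive in turn, and keep the newer node of each close pair. The first cost then worsens by $1.6$. Thus the persistence asserted in [1, Lemma 2] does not follow from step 3.

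## V. Analysis

We follow one reference plan first and then treat all of them together. The proofs are in the appendix.

### A. Following One Plan

Fix $\delta'\in(\delta_0,\delta)$, the same for all plans, and let $\pi^*$ be $\delta$-robust. Define targets $g_j=x_j^*$ for $j<M$. Let $g_M$ be the center that Assumption 2 provides for $x_M^*$. Choose $\theta\in(0,\delta_{\rm PS}]$ so small that
$$\delta_0+3\theta\le\delta',\qquad \mathcal B_{2\delta_s+\theta}(g_M)\subseteq\mathbb X_G. \tag{3}$$
Define cost budgets by
$$q_0=0,\qquad q_j=q_{j-1}+C(\pi_j^*)+\delta'\mathbf K+\vec\varepsilon.$$

Let $\mathcal F_n$ be the history of the first $n$ iterations. For the tree at that time, let:

- $A_j(n)$ be the event that some witness within $\delta_s+\theta$ of $g_j$ has a representative of cost at most $q_j$;
- $L_n$ be the number of active nodes $w$ with $c_i(w)\le(q_M)_i$ for at least one $i$.

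Clearly $1\le L_n\le n+1$.

**Lemma 1 (One iteration).** There is a constant $p>0$ such that, for all $n$ and $1\le j\le M$,
$$\mathbb P\big(A_j(n+1)\mid\mathcal F_n\big)\ge\frac{p}{L_n}\quad\text{on the event }A_{j-1}(n).$$

These lower bounds have a divergent sum, which yields the following.

**Lemma 2 (Recurrence).** Almost surely, for each $0\le j\le M$, the event $A_j(n)$ occurs for infinitely many $n$.

### B. Near-Optimality of poSST

**Theorem 1 (Asymptotic near-Pareto-optimality).** Suppose that (1) and Assumptions 1 and 2 hold, and run poSST as in Section IV. Almost surely there is a finite $n_0$ with the following property. For every $n\ge n_0$ and every $\delta$-robust plan $\pi^*$ (Definition 2), with $M$ segments, the solution set after iteration $n$ contains a plan $\pi$ with
$$C(\pi)\le C(\pi^*)+M(\delta\mathbf K+\vec\varepsilon). \tag{4}$$
In particular, with $\Delta c_i=\min_jc_i(\pi_j^*)$,
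$$c_i(\pi)\le\Big(1+\frac{\delta K_i+\varepsilon_i}{\Delta c_i}\Big)c_i(\pi^*)\qquad\text{for all }i. \tag{5}$$

For Pareto-optimal $\pi^*$, this is [1, Thm. 3] with its bound [1, Eq. (5)]. Since all robust plans are covered, it does not matter whether optimality is taken among all plans or among robust ones. Probabilistic $\delta$-robust completeness also follows: if a robust plan exists, the probability that the solution set is non-empty tends to one.

**Remark 1.** Suppose the Lipschitz condition is known only for similar trajectories with a common start, of duration up to $2T_{\rm prop}$. Then Theorem 1 holds with $2\mathbf K$ in place of $\mathbf K$. Indeed, different starts are compared only for the edge $e$ in the proof of Lemma 1, and only when $j\ge2$. Definition 2 gives a trajectory $\alpha$ from $x_{j-2}^*$ to the start of $e$ that is $\delta'$-similar to $\pi_{j-1}^*$. Two comparisons with a common start then give $C(e)=C(\alpha\cdot e)-C(\alpha)\le C(\pi_j^*)+2\delta'\mathbf K$.

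## VI. Evaluations

Three analytic case studies mark the limits of the theorem. Each uses the constant-input sampler of [1] with uniform propagation times, and $\delta=0.4$, $\delta_{\rm PS}=0.2$, $\delta_s=0.05$. In each, $x_0=0$, $\mathbb X_f=\mathbb X$, and both $c_1$ and $c_2$ equal the duration. Assumption 1 holds with $K_i=T_{\rm prop}/\delta_0$.

*Case Study 1 – Similar plans need not be returned.* Theorem 2 of [1] asserts that, with probability tending to one, the solution set contains a $\delta$-similar plan for every robust Pareto-optimal plan. Take $\dot x=(1,u)$ with $|u|\le1$, and
$$\mathbb X=[-1,12]\times[-12,12],\qquad\mathbb X_G=[10,12]\times[-12,12],\qquad T_{\rm prop}=11.$$
Assumption 2 holds. The straight plans to $(10,5)$ and $(10,-5)$ have the minimum duration, so they are Pareto-optimal. They are robust with $M=1$: after both ends are moved by at most $r\le1/2$, the straight connection is $r$-similar, has slope at most $2/3$ in absolute value, and lasts at most $11$.

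Distinct nodes almost surely have distinct durations, so the solution set never holds more than one plan. No trajectory passes within $\delta$ of both $(10,5)$ and $(10,-5)$. The asserted event therefore has probability zero at every iteration.

*Case Study 2 – Corrections must be samplable.* Let $\mathbb X=\{x\in\mathbb C:|x|\le3\}$, $\mathbb X_G=\{1\le|x|\le3\}$ and $T_{\rm prop}\ge2$. Take $\dot x=50\mathrm ix+u$ with $|u|\le1$. In the coordinate $z=e^{-50\mathrm it}x$, any velocity of norm at most one is available. Consider the plan $z(t)=t/2$ for $t\in[0,2]$. Displacing its ends by at most $r\le1/2$ and interpolating linearly in $z$ gives a feasible $r$-similar trajectory. So the plan would be robust if all inputs were allowed.

However, a constant input applied at the root gives $|x(t)|\le2/50<\delta_s$. Every new node is assigned to the root's witness and is dominated there. The tree never grows.

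*Case Study 3 – The goal must have some thickness.* In Case Study 1, shrink the goal to the point $(10,5)$. The straight plan to it remains robust and Pareto-optimal. A node in the goal would have duration exactly $10$, so almost surely no solution is ever recorded.

## VII. Conclusion

Under the stated conditions on costs, robustness and the goal, the near-Pareto-optimality of poSST follows from one estimate about a single iteration. The guarantee applies to the costs of the returned plans, which need not resemble the references. We have not treated the lexicographic and constrained planners of [1], and useful bounds on $n_0$ are left for future work.

## Appendix

### A. Proof for Lemma 1

Condition on $\mathcal F_n$, and let $v$ be a representative given by $A_{j-1}(n)$. Then $\|v-g_{j-1}\|\le2\delta_s+\theta$ and $C(v)\le q_{j-1}$. Put $r=\delta'-\theta$, so that $\delta_0+2\theta\le r$ by (3). We follow the next iteration.

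*Select.* By obstacle clearance, $\mathcal B_\theta(v)\subseteq\mathbb X$. So $x_{\rm rand}\in\mathcal B_\theta(v)$ with probability $\gamma=\operatorname{vol}(\mathcal B_\theta)/\operatorname{vol}(\mathbb X)$. In that case $v$ is among the nodes compared, since $\theta\le\delta_{\rm PS}$. Hence some candidate $y$ satisfies $C(y)\le C(v)$, and
$$\|y-g_{j-1}\|\le\delta_{\rm PS}+\theta+(2\delta_s+\theta)\le r.$$
No candidate is dominated by $v$, and $C(v)\le q_M$, so there are at most $L_n$ candidates. Thus $y$ is chosen with probability at least $1/L_n$.

*Propagate.* Let $\xi=\theta/(2\Lambda)$, and fix in advance a finite $\xi$-net $Z$ of $\mathcal B_r(g_{j-1})$, contained in that ball. We have $g_{j-1}=x_{j-1}^*$ and $\|g_j-x_j^*\|\le\delta_0\le r$. So Definition 2 gives, for each $z\in Z$, a samplable input $a_z$ that drives $z$ to $g_j$ along a trajectory $r$-similar to $\pi_j^*$. The number
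$$\rho_j=\min_{z\in Z}\nu\{a:D(a_z,a)\le\xi\}$$
is positive and does not depend on $n$ or $y$.

Take $z\in Z$ within $\xi$ of $y$. With probability at least $\rho_j$, the sampled input $a$ has $D(a_z,a)\le\xi$. By (2), the new edge $e$ is then $\theta$-similar to the trajectory of $a_z$. It therefore ends within $\theta$ of $g_j$ and is $\delta'$-similar to $\pi_j^*$. It is valid by obstacle clearance, and Assumption 1 gives
$$C(x_{\rm new})=C(y)+C(e)\le q_{j-1}+C(\pi_j^*)+\delta'\mathbf K=q_j-\vec\varepsilon.$$

*Prune.* The witness of $x_{\rm new}$ is within $\delta_s+\theta$ of $g_j$. By (P2), it now has a representative of cost at most $q_j$, so $A_j(n+1)$ holds.

The lemma follows with $p=\gamma\min_j\rho_j$. ∎

### B. Proof for Lemma 2

We use induction on $j$. By (P1), $A_0(n)$ holds for all $n$. Suppose that $I=\{n:A_{j-1}(n)\text{ holds}\}$ is almost surely infinite. By Lemma 1 and the conditional Borel–Cantelli lemma, it suffices to show that $\sum_{n\in I}1/L_n=\infty$ whenever $I$ is infinite.

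If some $\varepsilon_i=0$, then (P2) shows that $n\in I$ implies $n+1\in I$. The sum diverges because $L_n\le n+1$.

If all $\varepsilon_i>0$, the sum diverges because $L_n$ is bounded, as follows. By non-degeneracy, the nodes counted by $L_n$ have paths of bounded duration. A piece of duration at most $T_{\rm prop}$ costs at most $\operatorname{diam}(\mathbb X)\,\mathbf K$, by comparison with the zero-duration trajectory at its start. So the costs of these nodes lie in a fixed box. The representatives of a witness contain no close pair, so boundedly many of them have costs in that box. Finally, the number of witnesses is bounded, since they are $\delta_s$-separated in the bounded set $\mathbb X$. ∎

### C. Proof for Theorem 1

Fix a robust plan $\pi^*$, and write
$$q(\pi^*)=q_M=C(\pi^*)+M(\delta'\mathbf K+\vec\varepsilon).$$
By Lemma 2, almost surely some $A_M(n)$ occurs. The representative it provides lies in the goal by (3), so its path was recorded when it was created. A solution is removed only in favor of one that dominates it. From then on, the solution set always contains a plan of cost at most $q(\pi^*)$.

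To treat all robust plans together, round the $i$th coordinate of each $q(\pi^*)$ up to a multiple of $(\delta-\delta')K_i$, and call the result $\hat q(\pi^*)$. By Dickson's lemma, there are finitely many robust plans $\pi^1,\dots,\pi^k$ such that every robust $\pi^*$ has $\hat q(\pi^\ell)\le\hat q(\pi^*)$ for some $\ell$. Almost surely, the previous paragraph applies to all $k$ of them from some finite $n_0$ on. For $n\ge n_0$ and any robust $\pi^*$, some solution $\pi$ then satisfies
$$C(\pi)\le q(\pi^\ell)\le\hat q(\pi^*)\le q(\pi^*)+(\delta-\delta')\mathbf K\le C(\pi^*)+M(\delta\mathbf K+\vec\varepsilon).$$
This is (4). Additivity gives $M\Delta c_i\le c_i(\pi^*)$, and non-degeneracy gives $\Delta c_i>0$, so (5) follows. ∎

## References

[1] Y. Razzaq, A. Theurkauf, N. Ahmed, and M. Lahijanian. Multi-objective kinodynamic motion planning with asymptotic Pareto optimality. arXiv:2607.15508, 2026.

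[2] Y. Li, Z. Littlefield, and K. E. Bekris. Asymptotically optimal sampling-based kinodynamic planning. *International Journal of Robotics Research*, 35(5):528–564, 2016.

[3] M. Moncton and E. Frew. Achieving asymptotic near-optimality without $\delta$-similarity. arXiv:2609.04464, 2026.

[4] T. M. Vielmetti, D. Cherenson, and D. Panagou. Multi-objective kinodynamic planning in stochastic environments. arXiv:2607.19284, 2026.

[5] M. Kleinbort, K. Solovey, Z. Littlefield, K. E. Bekris, and D. Halperin. Probabilistic completeness of RRT for geometric and kinodynamic planning with forward propagation. *IEEE Robotics and Automation Letters*, 2019. arXiv:1809.07051.

[6] M. Laumanns, L. Thiele, K. Deb, and E. Zitzler. Combining convergence and diversity in evolutionary multiobjective optimization. *Evolutionary Computation*, 10(3):263–282, 2002.

[7] G. Rudolph and A. Agapie. Convergence properties of some multi-objective evolutionary algorithms. In *Congress on Evolutionary Computation*, 2000.

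[8] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

[9] L. E. Dickson. Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. *American Journal of Mathematics*, 35(4):413–422, 1913.
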